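\documentclass{amsart}
\usepackage{fullpage,stmaryrd,amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hone}{\mathcal{H}^1}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\rect}{\underline{\underline{\tau}}}

\title{An elementary existence proof for optimal transport paths with capacity induced cost.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article gives a short, self-contained proof of the theorem of Sun and Xia that an $\M_{\alpha,c}$-optimal transport path exists between any two compactly supported measures of equal mass. One integration by parts leads to both the rectifiability of a weak limit and the lower semicontinuity of the cost. No flat norm, polyhedral approximation or closure theorem for currents is used. The proof covers every $\alpha\in[0,1)$. At $\alpha=1$, which the original statement includes, we show that the theorem is true on the line and false in every higher dimension.
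\end{abstract}

\maketitle

\section{Introduction}
In ramified optimal transportation \cite{xia2003}, mass moves from a source $\mu^-$ to a target $\mu^+$ along a network in $\R^m$, and carrying weight $\theta$ costs $\theta^\alpha$ per unit length. Sun and Xia \cite{SX} bring a capacity $c>0$ into this model. Their cost $\M_{\alpha,c}$ splits $\theta$ into full loads of size $c$ and one remainder, and charges each load separately. Their main existence result \cite[Theorem 3.4]{SX} states that, for $\alpha\in[0,1]$, this cost has a minimizer among the rectifiable $1$-currents with boundary $\mu^+-\mu^-$.

A minimizing sequence of finite cost has bounded mass, so a subsequence converges weakly. The difficulty is to show that the limit is rectifiable and that its cost does not exceed the infimum. In \cite{SX}, the second point is quoted from \cite[Proposition 2.5]{CDMS}, by way of the equivalence of weak and flat convergence. The first point is inferred from the mass bounds, which do not suffice for real multiplicities. For $\alpha<1$, the known complete proof adds the polyhedral approximation and relaxation results \cite[Propositions 2.6 and 2.7]{CDMS}, and through them White's rectifiability theorem \cite{White}. This route is described in \cite[Section 1]{CFM}. Existence theorems for more general costs appear in \cite[Theorem 2.10]{BW} and \cite[Theorem 1.8]{BM}.

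This article proves both points directly, by following the flux of a current through parallel hyperplanes. Three observations replace the results above.
\begin{itemize}
\item The flux is an integral over a half-space, so it passes to weak limits. This removes the flat norm.
\item Sorting the atoms of the flux by weight shows at once that its limit is atomic and no more expensive. This removes relaxation and polyhedral approximation.
\item The position of a locally dominant atom is a Lipschitz function of the mass lying behind the hyperplane. This removes the appeal to a rectifiability theorem.
\end{itemize}

In Section 2, we list the textbook facts that we use and the sources of the ideas. In Section 3, we prove the existence theorem for $\alpha\in[0,1)$. In Section 4, we settle $\alpha=1$, where the statement of \cite{SX} fails unless $m=1$. Thus the theorem is proved for all parameters for which it is true.

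\section{Preliminaries}
We identify a $1$-current of finite mass with a finite $\R^m$-valued Radon measure $T$ on $\R^m$, so that $\M(T)=|T|(\R^m)$. For a finite signed measure $\mu$, the equation $\partial T=\mu$ means
\begin{equation}\label{eq:bdry}
\int\nabla\varphi\cdot dT=\int\varphi\,d\mu\qquad\text{for all }\varphi\in C^1_c(\R^m).
\end{equation}
A Borel set $M$ is \emph{rectifiable} if countably many Lipschitz curves cover $\Hone$-almost all of it. A current is \emph{rectifiable} if it has the form $\rect(M,\theta,\xi):=\theta\xi\,\Hone\lfloor M$, where $M$ is rectifiable, $\theta>0$ is locally integrable, and $\xi$ is a unit vector tangent to $M$ almost everywhere.

Besides general measure theory, we need only the following three facts.
\begin{itemize}
\item[(A)] (\cite[Theorem 1.59, Proposition 1.62]{AFP}) If $\sup_n\M(T^n)<\infty$, then along a subsequence $T^n\rightharpoonup T$ and $|T^n|\rightharpoonup\lambda$ for some finite measures $T$, $\lambda$. In that case $\int g\cdot dT^n\to\int g\cdot dT$ for every bounded, compactly supported Borel field $g$ whose discontinuity set is $\lambda$-null.
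\item[(B)] (\cite[\S 11]{Simon}) Up to an $\Hone$-null set, a rectifiable set is covered by countably many embedded $C^1$ curves, and it shares their tangent lines almost everywhere.
\item[(C)] (Area formula, \cite[\S 12]{Simon}) If $M$ is rectifiable with unit tangent $\xi$, $e$ is a unit vector, and $g$ is nonnegative and measurable or is integrable, then
\[
\int_M g\,|\xi\cdot e|\,d\Hone=\int_\R\ \sum_{x\in M,\ e\cdot x=t}g(x)\,dt.
\]
\end{itemize}

From now on, $\mu^-$ and $\mu^+$ are compactly supported Radon measures on $\R^m$ of equal mass, $\mu:=\mu^+-\mu^-$, and $Path(\mu^-,\mu^+)$ is the set of rectifiable $1$-currents with boundary $\mu$.

The dyadic construction of \cite{xia2003} shows that this set is non-empty. Let $q_0\equiv0$, and for $k\ge1$ let $q_k(x)=2^{-k}\lfloor2^kx\rfloor$ coordinatewise. Writing $\llbracket a,b\rrbracket$ for the oriented segment from $a$ to $b$, put
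\begin{equation}\label{eq:dyadic}
R_j:=\sum_{k\ge j}\int\llbracket q_k(x),q_{k+1}(x)\rrbracket\,d\mu(x).
\end{equation}
The $k$-th term is a finite combination of segments and has mass $O(2^{-k})$. Hence $R_j$ is rectifiable, $\M(R_j)=O(2^{-j})$, and by telescoping $\partial R_j=\mu-(q_j)_\#\mu$. Since $\mu(\R^m)=0$, we get $R_0\in Path(\mu^-,\mu^+)$.

The plan of Section 3 comes from earlier work. Deducing rectifiability from $0$-dimensional slices is due to White \cite{White}, with other proofs by Ambrosio and Kirchheim \cite{AK} and Jerrard \cite{Jerrard}. Lemma \ref{lem:rect} is a one-dimensional case of their criterion, which we prove in full. Testing two slices against one bump function is taken from \cite[Section 7]{AK}; here a monotone change of parameter replaces the metric-valued $BV$ functions and maximal functions used there. Formula \eqref{eq:flux} is the classical slice formula \cite[4.2.1]{Federer}. Averaging over directions to obtain semicontinuity follows \cite{DH,CDMS}.

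\section{Existence of optimal transport paths.}

\begin{definition}[\cite{SX}]
Given $\alpha\in[0,1]$ and $c>0$, the cost of $T=\rect(M,\theta,\xi)$ is
\[
\M_{\alpha,c}(T):=c^\alpha\int_M H(\theta/c)\,d\Hone,\qquad\text{where } H(s):=\lfloor s\rfloor+(s-\lfloor s\rfloor)^\alpha .
\]
We read $0^\alpha=0$ also when $\alpha=0$, so that $H(n)=n$ at the integers, as required in \cite{SX}.
\end{definition}

We use three properties of $H$ on $[0,\infty)$.
\begin{itemize}
\item $H$ is non-decreasing and lower semicontinuous. Indeed, it is continuous for $\alpha>0$ and equals $\lceil s\rceil$ for $\alpha=0$.
\item $H(s)\ge s$, and $H(s)\ge s^\beta$ for $\beta:=(1+\alpha)/2$. For the latter, use $s^\alpha\ge s^\beta$ if $s\le1$ and $s\ge s^\beta$ if $s\ge 1$.
\item $H(|\sum_i a_i|)\le\sum_iH(|a_i|)$ for every absolutely convergent series. By the first property it suffices to treat two terms $a,b\ge0$, and since $H(s+1)=H(s)+1$ we may take $a,b<1$. Concavity of $s^\alpha$ then gives
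\[
a^\alpha+b^\alpha\ge\min\{a+b,1\}^\alpha+\max\{a+b-1,0\}^\alpha=H(a+b).
\]
\end{itemize}

We call a finite signed measure $\sigma$ \emph{atomic} if it is concentrated on a countable set, and then we put
\[
\bH(\sigma):=\sum_xH\big(|\sigma(\{x\})|\big)\ \ge\ |\sigma|(\R^m).
\]
Three lemmas precede the theorem. The first is the only place where $\alpha<1$ is needed.

\begin{lemma}\label{lem:atoms}
Let $\alpha<1$, and let $\sigma_n$ be atomic measures with $C:=\liminf_n\bH(\sigma_n)<\infty$. Then a subsequence converges, against all functions in $C_c(\R^m)$, to an atomic measure $\sigma$ with $\bH(\sigma)\le C$.
\end{lemma}

\begin{proof}
We may assume that $\bH(\sigma_n)\to C$ and $\bH(\sigma_n)\le C+1$. Write $\sigma_n=\sum_{i\ge1}a_i^n\delta_{x_i^n}$ with distinct points and $|a_1^n|\ge|a_2^n|\ge\cdots$, allowing zero weights. Then $i\,|a_i^n|^\beta\le\bH(\sigma_n)$, so
\[
|a_i^n|\le\big((C+1)/i\big)^{1/\beta},
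\]
which is summable in $i$ because $\beta<1$. Along a diagonal subsequence, each $a_i^n$ tends to some $a_i$, and each $x_i^n$ tends either to a point $x_i$ or to infinity. Let $I$ be the set of indices of the first kind. By dominated convergence, $\sigma_n\rightharpoonup\sigma:=\sum_{i\in I}a_i\delta_{x_i}$. Subadditivity (some $x_i$ may coincide), lower semicontinuity and Fatou's lemma give $\bH(\sigma)\le\sum_iH(|a_i|)\le C$.
\end{proof}

\begin{definition}
Let $T$ have finite mass and boundary $\mu$, and fix $p\in C^1(\R^m)$. The \emph{flux} of $T$ through $\{p=t\}$ is the functional
\begin{equation}\label{eq:flux}
T_t(\varphi):=\int_{\{p<t\}}\nabla\varphi\cdot dT-\int_{\{p<t\}}\varphi\,d\mu,\qquad\varphi\in C^1_c(\R^m).
\end{equation}
When $p(x)=e\cdot x$ for a unit vector $e$, we call $T_t$ the flux \emph{in direction $e$}.
\end{definition}

Note that $T_t$ is supported in $\{p=t\}$: if the support of $\varphi$ misses this set, then \eqref{eq:bdry} applied to $\varphi\mathbf{1}_{\{p<t\}}$ gives $T_t(\varphi)=0$.

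\begin{lemma}\label{lem:flux}
For every $\varphi\in C_c^1(\R^m)$ and every Borel set $A\subseteq\R$,
\begin{equation}\label{eq:key}
\int_AT_t(\varphi)\,dt=\int_{\{p\in A\}}\varphi\,\nabla p\cdot dT.
\end{equation}
If moreover $T=\rect(M,\theta,\xi)$, then its flux in any direction $e$ is an atomic measure for almost every $t$, and
\begin{equation}\label{eq:cost}
\int_\R\bH(T_t)\,dt=\int_MH(\theta)\,|\xi\cdot e|\,d\Hone.
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi\in C_c(\R)$ and $F(s):=\int_s^\infty\chi$. By Fubini's theorem, and then by \eqref{eq:bdry} applied to $F(p)\varphi$,
\[
\int\chi(t)\,T_t(\varphi)\,dt=\int F(p)\,\nabla\varphi\cdot dT-\int F(p)\,\varphi\,d\mu=\int\chi(p)\,\varphi\,\nabla p\cdot dT.
\]
So the two sides of \eqref{eq:key} define the same measure on $\R$.

Now let $T$ be rectifiable and $p(x)=e\cdot x$. By (C),
\[
\sigma_t:=\sum_{x\in M,\ e\cdot x=t}\operatorname{sgn}(\xi(x)\cdot e)\,\theta(x)\,\delta_x
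\]
is a finite measure for almost every $t$, and \eqref{eq:key} and \eqref{eq:cost} hold with $\sigma_t$ in place of $T_t$. Hence, for each $\varphi$, we have $T_t(\varphi)=\sigma_t(\varphi)$ for almost every $t$. Taking $\varphi$ in a countable $C^1$-dense subset of $C_c^1(\R^m)$ gives $T_t=\sigma_t$ for almost every $t$.
\end{proof}

\begin{lemma}\label{lem:rect}
Let $T$ have finite mass and boundary $\mu$. Suppose that in each coordinate direction, for almost every $t$, the flux $T_t$ is an atomic measure with $|T_t|(\R^m)\le G(t)$, where $G\in L^1(\R)$. Then $T$ is rectifiable.
\end{lemma}

\begin{proof}
First, we show that the atoms lie on countably many curves. Fix a coordinate function $p$, and let $\Lambda(t):=(|T|+|\mu|)(\{p<t\})$. For integers $j,k\ge1$, let $E_{j,k}$ be the set of points $x$ such that $T_{p(x)}$ is an atomic measure with
\[
|T_{p(x)}(\{x\})|\ge3/k\qquad\text{and}\qquad|T_{p(x)}|\big(B(x,2/j)\setminus\{x\}\big)\le1/k,
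\]
where balls are open. Every atom of every atomic $T_t$ belongs to some $E_{j,k}$. Given $x,y\in E_{j,k}$ with $0<r:=|x-y|\le1/j$, choose $\varphi\in C^1_c(B(x,r))$ with $0\le\varphi\le\varphi(x)=r$ and $|\nabla\varphi|\le2$. Then $|T_{p(x)}(\varphi)|\ge2r/k$. Also $|T_{p(y)}(\varphi)|\le r/k$, because $B(x,r)\subseteq B(y,2/j)\setminus\{y\}$. Since $|\varphi|,|\nabla\varphi|\le2$, formula \eqref{eq:flux} gives
\[
\frac{|x-y|}{k}\le|T_{p(x)}(\varphi)-T_{p(y)}(\varphi)|\le2\,|\Lambda(p(x))-\Lambda(p(y))|.
\]
So on any subset of $E_{j,k}$ of diameter at most $1/j$, the bounded function $\Lambda\circ p$ is injective and has a Lipschitz inverse. Extending the inverse to an interval, we see that this subset lies on a Lipschitz curve. Hence some countable union $M$ of Lipschitz curves contains the atoms for all $m$ coordinate directions.

Next, let $K$ be compact with $\Hone(K\cap M)=0$, and let $p(x)=e_i\cdot x$. Almost every $t$ lies outside $p(K\cap M)$, so $T_t(K)=0$ for almost every $t$. In \eqref{eq:key}, take $A=\R$ and let $\varphi\to\mathbf{1}_K$ pointwise with $0\le\varphi\le1$. Dominated convergence, with bound $G$, gives $e_i\cdot T(K)=\int T_t(K)\,dt=0$. By inner regularity and the Radon--Nikodym theorem, $T=f\,\Hone\lfloor M$ for an integrable vector field $f$.

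Lastly, take $A=\{0\}$ in \eqref{eq:key}. The left side vanishes for all $\varphi$, so for every $p\in C^1(\R^m)$ we have $\nabla p\cdot f=0$ almost everywhere on $M\cap\{p=0\}$. An embedded $C^1$ curve is locally the common zero set of $m-1$ such functions with independent gradients. By (B), $f$ is tangent to $M$ almost everywhere. Thus $T=\rect(M\cap\{f\ne0\},|f|,f/|f|)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mu^-$, $\mu^+$ be compactly supported Radon measures on $\R^m$ of equal mass, let $\alpha\in[0,1)$, and let $c>0$. Then $\M_{\alpha,c}$ attains its minimum on $Path(\mu^-,\mu^+)$.
\end{theorem}

\begin{proof}
Since $\M_{\alpha,c}(T)=c^\alpha\M_{\alpha,1}(T/c)$, we may divide the measures by $c$ and assume $c=1$. If every path has infinite cost, then $R_0$ is a minimizer. Otherwise, take a minimizing sequence $T^n=\rect(M_n,\theta_n,\xi_n)$ of bounded cost. Its masses are bounded because $H(s)\ge s$. By (A) we may assume $T^n\rightharpoonup T$ and $|T^n|\rightharpoonup\lambda$, and then $\partial T=\mu$.

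Fix any direction $e$. All but countably many hyperplanes $\{e\cdot x=t\}$ are $\lambda$-null. For those $t$, (A) and \eqref{eq:flux} give
\begin{equation}\label{eq:conv}
T^n_t(\varphi)\to T_t(\varphi)\qquad\text{for all }\varphi\in C^1_c(\R^m).
\end{equation}
By Fatou's lemma and \eqref{eq:cost}, the function $G_e(t):=\liminf_n\bH(T^n_t)$ satisfies
\begin{equation}\label{eq:fatou}
\int_\R G_e\,dt\le\liminf_{n\to\infty}\int_{M_n}H(\theta_n)\,|\xi_n\cdot e|\,d\Hone<\infty.
\end{equation}
So Lemma \ref{lem:atoms} applies to $(T_t^n)_n$ for almost every $t$. Its subsequence depends on $t$, but by \eqref{eq:conv} the limit is always $T_t$. Hence, for almost every $t$, the flux $T_t$ is atomic and
\[
|T_t|(\R^m)\le\bH(T_t)\le G_e(t).
\]

By Lemma \ref{lem:rect}, $T=\rect(M,\theta,\xi)$ is rectifiable, so $T\in Path(\mu^-,\mu^+)$. We may now apply \eqref{eq:cost} to $T$, and with \eqref{eq:fatou} we obtain, for every $e$,
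\[
\int_MH(\theta)\,|\xi\cdot e|\,d\Hone\le\liminf_{n\to\infty}\int_{M_n}H(\theta_n)\,|\xi_n\cdot e|\,d\Hone .
\]
The average of $|v\cdot e|$ over unit vectors $e$ is the same positive number for every unit vector $v$. Averaging in $e$ and using Fatou's lemma therefore gives $\M_{\alpha,1}(T)\le\liminf_n\M_{\alpha,1}(T^n)$, and $T$ is a minimizer.
\end{proof}

\begin{remark}
Let $X$ be a compact convex set containing the supports of $\mu^\pm$. The theorem also holds if paths are required to have compact support, or to lie in $X$. Push $R_0$ and $T^n$ forward by the nearest point projection onto $X$. This preserves the boundary, and by the area formula and subadditivity it does not increase the cost \cite[(2.1)]{CFM}. The limit $T$ then lies in $X$.
\end{remark}

\section{Transport paths with linear cost.}
When $\alpha=1$, the cost $\M_{1,c}$ is the mass $\M$. By (A) and the lower semicontinuity of total variation, it has a minimizer among \emph{all} currents with boundary $\mu$. The question is whether it has one among the rectifiable currents.

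For $m=1$ it does. Two paths of finite mass differ by a finite measure on $\R$ with zero derivative, so they coincide, and $R_0$ is the minimizer. For $m\ge2$, the familiar transport between parallel segments shows that it need not (compare \cite[Section 5]{CDMS}).

\begin{example}
Let $m\ge2$, let $\mu^-$ be $\Hone$ restricted to $\{se_2:0\le s\le1\}$, and let $\mu^+$ be its translate by $e_1$. For $j\ge1$, the measure $(q_j)_\#\mu$ is the boundary of $2^j$ unit segments parallel to $e_1$, each of weight $2^{-j}$. Adding $R_j$ from \eqref{eq:dyadic} gives a path of mass at most $1+O(2^{-j})$. So a minimizer $T=\rect(M,\theta,\xi)$ would satisfy $\M(T)\le1$.

Since $T$ has finite mass, a cutoff extends \eqref{eq:bdry} to all $C^1$ functions with bounded gradient. Taking $\varphi=x_1$ gives $\int_M\theta\,\xi\cdot e_1\,d\Hone=1\ge\M(T)$, so $\xi=e_1$ almost everywhere. By (C) with $e=e_2$ and $g=1$, the projection of $M$ to the $x_2$-axis is then Lebesgue null. On the other hand, taking $\varphi=\sin(\pi x_1/2)\,\chi(x_2)$ with $\chi\in C_c^1(\R)$ gives
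\[
\int_0^1\chi(s)\,ds=\frac\pi2\int_M\chi(x_2)\cos(\pi x_1/2)\,\theta\,d\Hone .
\]
Thus Lebesgue measure on $[0,1]$ is concentrated on that null set, which is impossible. Hence $\M_{1,c}$ has no minimizer in $Path(\mu^-,\mu^+)$, and for $m\ge2$ the range of $\alpha$ in Theorem \ref{thm:main} is sharp.
\end{example}

\begin{thebibliography}{99}

\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara, \emph{Functions of bounded variation and free discontinuity problems}, Oxford University Press, 2000.

\bibitem{AK} L. Ambrosio, B. Kirchheim, \emph{Currents in metric spaces}, Acta Math. 185 (2000), 1--80.

\bibitem{BM} M. Bellettini, A. Marchese, \emph{A model of anisotropic branched optimal transport}, arXiv:2604.17123.

\bibitem{BW} A. Brancolini, B. Wirth, \emph{General transport problems with branched minimizers as functionals of 1-currents with prescribed boundary}, arXiv:1705.00162.

\bibitem{CFM} A. Chambolle, L. Ferrari, B. Merlet, \emph{Strong approximation in $h$-mass of rectifiable currents under homological constraint}, arXiv:1806.05046.

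\bibitem{CDMS} M. Colombo, A. De Rosa, A. Marchese, S. Stuvard, \emph{On the lower semicontinuous envelope of functionals defined on polyhedral chains}, Nonlinear Anal. 163 (2017), 201--215.

\bibitem{DH} T. De Pauw, R. Hardt, \emph{Size minimization and approximating problems}, Calc. Var. Partial Differential Equations 17 (2003), 405--442.

\bibitem{Federer} H. Federer, \emph{Geometric measure theory}, Springer, 1969.

\bibitem{Jerrard} R. L. Jerrard, \emph{A new proof of the rectifiable slices theorem}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 1 (2002), 905--924.

\bibitem{Simon} L. Simon, \emph{Lectures on geometric measure theory}, Australian National University, 1983.

\bibitem{SX} H. Sun, Q. Xia, \emph{Optimal transport paths with capacity induced cost function}, arXiv preprint, October 2025.

\bibitem{White} B. White, \emph{Rectifiability of flat chains}, Ann. of Math. (2) 150 (1999), 165--184.

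\bibitem{xia2003} Q. Xia, \emph{Optimal paths related to transport problems}, Commun. Contemp. Math. 5 (2003), 251--279.

\end{thebibliography}

\end{document}
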